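\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\lin}{\succeq_{\operatorname{lin}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Partial orders and dispersion\\ for linear codes over large fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
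\maketitle

\begin{abstract}
A basic question in coding theory is what the performance of a code on the erasure channel implies for other channels. For binary linear codes, achieving capacity on the erasure channel is known not to imply achieving capacity on any other symmetric channel. We show that over large but fixed fields this implication holds for a wide class of channels, with no loss in rate. There are two main results. First, let $q\geq q_0(\delta)$ and let the dispersion of a $q$-ary channel be at least $\delta\ln^2q$ below that of the erasure channel with the same symmetric capacity. After a random affine relabeling of each input, the channel then leaves no more equivocation than that erasure channel on any $\F_q$-linear code. The conclusion fails whenever the dispersion exceeds that of the erasure channel. Second, the same inequality holds without relabeling for $q$-ary symmetric channels of normalized capacity at most $q^{-\gamma}$, when $q\geq q_1(\gamma)$. As an application, interleaving of constant depth and a rate-one map on each column turn any binary linear codes that achieve erasure capacity at a rate in $(0,1)$ into codes that achieve capacity on all BISO channels.
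\end{abstract}

\section{Introduction}

Partial orders on channels allow a coding theorem proved for one channel to be used for another. The more capable order of K\"orner and Marton~\cite{KM} does this for arbitrary codes. Among binary input symmetric output (BISO) channels of a given capacity, its extremes were found by Geng et al.~\cite{GNSW}: the binary erasure channel (BEC) is the best and the binary symmetric channel (BSC) is the worst. Hirche and Shaya~\cite{HS} obtained the same extremes for the less noisy and degradation orders, with contraction coefficients in the role of capacity. Hirche~\cite{H} treated R\'enyi orders.

For code design, one would like the erasure channel to be the \emph{worst} channel of its capacity. Erasure decoding of a linear code is linear algebra, and many codes, including all doubly transitive ones, are known to achieve erasure capacity under symbol decoding~\cite{KKMPSU}. H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS} showed that for binary linear codes such results transfer to other channels at a loss in rate. The loss was recently determined in~\cite[Theorem 2]{Sharp}. Codes of rate $R$ that achieve capacity on the BEC are reliable on symmetric channels with Bhattacharyya parameter $Z<1-R$, and some such codes fail whenever $Z\geq1-R$. This leaves a gap to capacity for every BISO channel other than the BEC. Transfer theorems over $\F_q$ that use weight distributions~\cite{AH,KH} also leave a gap in general. Large alphabets are known to help~\cite{Tho,RU}, but in those results the alphabet grows as the gap closes. Over a fixed field, capacity on noisy channels has been proved for particular families by using their additional structure, as for generalized Reed--Muller codes~\cite{RP}.

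We show that over large fixed fields the loss disappears for a wide class of channels, and that the relevant coefficient is the dispersion. Theorem~\ref{th:main} treats every channel whose dispersion is below that of the erasure channel by $\delta\ln^2q$, for $q\geq q_0(\delta)$, after a random relabeling of the inputs. Theorem~\ref{th:qsc} treats $q$-ary symmetric channels of low capacity. Both give an inequality without error term for every linear code of every length. The field sizes that the proofs require are very large, and we have not tried to optimize them.

\section{Preliminaries}

Throughout, $q$ is a prime power, $L=\ln q$, and information is measured in nats. Let $W$ be a channel with input alphabet $\F_q$ and a finite or Euclidean output alphabet. For a uniform input $U$ with output $Y\sim Q$, put
\begin{align}
J=\ln\frac{W(Y|U)}{Q(Y)},\qquad \lambda(W)=\frac{\E J}{L},\qquad V(W)=\Var J .
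\end{align}
These are the information density, the normalized symmetric capacity and the dispersion at the uniform input~\cite{PPV}. We have $J\leq L$ and $\E e^{-J}\leq1$. Writing $J_-=\max\{-J,0\}$, it follows that
\begin{align}\label{eq:tail}
\PP(J_->t)\leq e^{-t}\qquad(t\geq0).
\end{align}
The erasure channel $\EC_\lambda$ delivers its input with probability $\lambda$. Its dispersion is $\lambda(1-\lambda)L^2$.

The \emph{relabeled channel} $\overline W$ draws $a\in\F_q\setminus\{0\}$ and $t\in\F_q$ uniformly and independently, sends $ax+t$ through $W$, and outputs $(a,t,Y)$; see~\cite{BB} for this symmetrization. If every affine bijection of the input can be undone by a bijection of the output, then $W$ and $\overline W$ are equivalent. If this holds for translations, then $t$ can be dropped.

For a code $\cC\subseteq\F_q^n$, let $H(\cC|W)=H(X^n|Y^n)$, where $X^n$ is uniform on $\cC$ and is sent through $W^{\otimes n}$. We write $W\lin W'$ if
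\begin{align}
H(\cC|W)\leq H(\cC|W')
\end{align}
for all $\F_q$-linear codes $\cC$ of all lengths. Recall that $W$ is \emph{more capable} than $W'$ if $I(X:Y)\geq I(X:Y')$ for every input distribution.

\begin{observation}\label{ob:basic}
If $W$ is more capable than $W'$, then $W\lin W'$. If $W\lin\EC_\lambda$, and $W^{(t)}$ is $W$ followed by an erasure of probability $t$, then $W^{(t)}\lin\EC_{(1-t)\lambda}$.
\end{observation}
\begin{proof}
For the first claim, exchange the channels one coordinate at a time and condition on the other outputs. For the second, condition on the set $T$ of surviving coordinates. Then $H(X^n|Y_T)=H(X^n|X_T)+H(X_T|Y_T)$, and $X_T$ is uniform on a linear code.
\end{proof}

We use the language of matroids~\cite{Ox}. Let $M$ be a matroid on $[n]$ with rank function $r$ and nullity $\nu(A)=|A|-r(A)$. For $b\in[0,1]^n$, let the random set $E$ contain each $j$ independently with probability $1-b_j$, and put
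\begin{align}
N_M(b)=\E\,\nu(E).
\end{align}
We write $N_M(\lambda)$ if all $b_j$ equal $\lambda$, and $b(A)=\sum_{j\in A}b_j$ for any vector $b$. The matroid of a linear code is that of the columns of a parity-check matrix. There $\nu(A)$ is the dimension of the subcode supported in $A$, so
\begin{align}
H(\cC|\EC_\lambda)=L\,N_M(\lambda).
\end{align}

A set is \emph{cyclic} if it is a union of circuits. Supports of codewords are cyclic. We denote by $\cZ(M)$ the family of cyclic flats and use the following standard facts.
\begin{itemize}
\item The closure of a cyclic set is a cyclic flat, and so is the union of the circuits inside a flat.
\item A set is cyclic if and only if its complement is a flat of the dual $M^*$. The dual nullity is $\nu^*([n]\setminus A)=r([n])-r(A)$.
\item The contraction $M/O$ has nullity $\nu_{M/O}(F)=\nu(F\cup O)-\nu(O)$. If $A$ is cyclic in $M$, then $A\setminus O$ is cyclic in $M/O$.
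\end{itemize}

Our main tool bounds the number of cyclic flats in terms of erasure performance. The decomposition in its proof is related to the convolution formula for the Tutte polynomial~\cite{KRS}.

\begin{lemma}\label{lem:count}
For every $b_0\in(0,1)$ there is $K(b_0)\geq2$ with the following property. Let $\varepsilon>0$ and $b_j\in[b_0,1-\varepsilon]$ for all $j$, and put $\sigma(A)=N_M(b)-\nu(A)+b(A)$. Then
\begin{align}
\sum_{A\in\cZ(M)}e^{-\beta\sigma(A)}\leq1\qquad\text{for }\ \beta\geq\beta_0(b_0,\varepsilon):=K(b_0)\Big(1+\ln\frac1\varepsilon\Big).
\end{align}
\end{lemma}
\begin{proof}
We have $\sigma(A)=\E[\,|E\setminus A|-r(E)+r(A)]$. Since $r(E)$ is at most both $r(E\cap A)+|E\setminus A|$ and $r(E\cup A)$,
\begin{align}\label{eq:sigma}
\sigma(A)\geq\E[r(A)-r(E\cap A)]\geq0,\qquad \sigma(A)\geq\E\,\nu_{M/A}(E\setminus A).
\end{align}
Put $x_j=2^{1-b_j}-1\leq1-b_j$ and $y_j=2^{b_j}-1<b_j$. Let $B$ contain each $j$ independently with probability $x_j$. We start from a form of Samorodnitsky's inequality~\cite{Sam,HSS},
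\begin{align}\label{eq:sam}
\E\,2^{\nu(B)}\leq2^{N_M(b)}.
\end{align}
To prove it, let $Z_0$ and $Z_1$ be the expectations of $2^{\nu(B)}$ given $j\notin B$ and given $j\in B$. Then $Z_1=2^tZ_0$ for some $t\in[0,1]$. The convex function $\log_2(1-x_j+x_j2^t)$ equals $(1-b_j)t$ at $t=0$ and $t=1$. Hence $\E\,2^{\nu(B)}\leq Z_0^{b_j}Z_1^{1-b_j}$, and repeating this for the other coordinates gives~\eqref{eq:sam}.

Fix $A\in\cZ(M)$. The matroid $M'=(M|A)^*$ has no loops, because $A$ is cyclic. Let $G_A$ be the event that
\begin{itemize}
\item[(i)] $D=A\setminus B$ is an independent flat of $M'$, and
\item[(ii)] $B\setminus A$ is independent in $M/A$.
\end{itemize}
Condition (i) says that $B\cap A$ is cyclic and spans $A$. On $G_A$, the union of the circuits in $B$ is therefore $B\cap A$, and its closure is $A$. Thus the events $G_A$ are disjoint, and $\nu(B)=\nu(A)-|D|$ on $G_A$. From $(1-x_j)/2=2^{-b_j}y_j$ and $x_j=2^{-b_j}(1-y_j)$ we get
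\begin{align}\label{eq:GA}
\E[2^{\nu(B)};G_A]=2^{\nu(A)-b(A)}P_1P_2.
\end{align}
Here $P_1$ is the probability of (i) when $D$ contains each $j\in A$ independently with probability $y_j$, and $P_2$ is the probability of (ii).

To bound $P_1$, take independent uniform $u_j\in[0,1]$ and build a set $D$ by scanning $A$ in a fixed order. Call $j$ \emph{blocked} if adding it to the current set would not give an independent flat of $M'$. Add $j$ if it is not blocked and $u_j\leq y_j$. Let $k$ be the number of blocked elements. Subsets of independent flats are independent flats, so every independent flat is a possible outcome. Comparing the probabilities of each outcome and using Jensen's inequality gives
\begin{align}
P_1=\E\prod_{j\text{ blocked}}(1-y_j)\geq\varepsilon^{\E k}.
\end{align}
A blocked $j$ is parallel to some $e\neq j$ after contraction of the current set. The final set $D$ is a flat that avoids $j$, so it also avoids $e$, and $j,e$ are parallel in the loopless matroid $M'/D$. Hence $M'/D$ contains at least $k/3$ disjoint parallel pairs.

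Let $S=\{j\in A:u_j\leq b_j\}\supseteq D$. Given $D$, the elements of $A\setminus D$ belong to $S$ independently, each with probability at least
\begin{align}
\rho=\inf_{b_0\leq b<1}\frac{b+1-2^b}{2-2^b}.
\end{align}
This number is positive, since the ratio is continuous and positive and tends to $1-1/(2\ln2)$ as $b\to1$. Every one of the pairs that lies in $S$ contributes one to the nullity of $S$ in $M'$. That nullity is $r(A)-r(A\setminus S)$, and $A\setminus S$ has the law of $E\cap A$. By~\eqref{eq:sigma}, $\rho^2\E k/3\leq\sigma(A)$, and so $P_1\geq\varepsilon^{3\sigma(A)/\rho^2}$.

For $P_2$, scan $[n]\setminus A$ in the same way with thresholds $x_j$, now calling $j$ blocked if the current set spans it in $M/A$. Realize $E\setminus A$ as $\{j\notin A:u_j\leq1-b_j\}$. A blocked element of this set is spanned by its earlier elements. Since being blocked does not depend on $u_j$,
\begin{align}
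\sum_{j\notin A}(1-b_j)\PP(j\text{ blocked})\leq\E\,\nu_{M/A}(E\setminus A)\leq\sigma(A).
\end{align}
Also $-\ln(1-x_j)\leq x_j/(1-x_j)\leq(1-b_j)/b_0$. Jensen's inequality now gives $P_2\geq e^{-\sigma(A)/b_0}$.

Summing~\eqref{eq:GA} over $A$ and using~\eqref{eq:sam} proves the claim for all $\beta\geq\ln2+1/b_0+3\rho^{-2}\ln(1/\varepsilon)$.
\end{proof}

\section{Main Results}

\begin{theorem}\label{th:main}
For every $\delta>0$ there is $q_0(\delta)$ such that the following holds for all prime powers $q\geq q_0(\delta)$. If $W$ is a channel with input alphabet $\F_q$, $\lambda=\lambda(W)$, and
\begin{align}\label{eq:gap}
V(W)\leq V(\EC_\lambda)-\delta\ln^2q,
\end{align}
then $\overline W\lin\EC_\lambda$.
\end{theorem}

The theorem is an equality for $\cC=\F_q^n$, so no step of the proof can afford an error per coordinate. We pass through the convex function
\begin{align}
f_M(w)=\max_{A\in\cZ(M)}\big[\nu(A)-w(A)\big],\qquad w\in\mathbb R^n.
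\end{align}
For a real random variable $w$, we write $\E f_M(w)$ for its expectation at $n$ independent copies of $w$. We first bound the equivocation by such an expectation, and then compare that expectation with $N_M$. The marks $\tau$ in the next lemma are needed only in Section~\ref{sec:qsc}. For Theorem~\ref{th:main} we take $\tau=0$.

\begin{lemma}\label{lem:reduce}
Let $\lambda=\lambda(W)$, and let $\tau\in\{0,1\}$ be jointly distributed with $J$ so that $\E[\tau(e^J-1)]=0$. Suppose that $b=\lambda/\PP(\tau=0)$ lies in $[b_0,1-\varepsilon]$ and that $\kappa=\beta_0(b_0,\varepsilon)<L$. Then
\begin{align}\label{eq:w}
w=\frac{J-\kappa b(1-\tau)}{L-\kappa}
\end{align}
has mean $\lambda$, and every linear code $\cC$ with matroid $M$ satisfies
\begin{align}
H(\cC|\overline W)\leq\kappa N_M(\lambda)+(L-\kappa)\,\E f_M(w).
\end{align}
\end{lemma}
\begin{proof}
The value of the mean is immediate. The symbols $U_j=a_jX_j+t_j$ that enter $W$ are independent, uniform, and independent of the multipliers $a_j$. By linearity of $\cC$,
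\begin{align}
H(\cC|\overline W)=\E\ln\sum_{c\in\cC}\prod_j\frac{W(Y_j|U_j+a_jc_j)}{W(Y_j|U_j)}.
\end{align}
Moving the average over the multipliers inside the logarithm gives
\begin{align}
H(\cC|\overline W)\leq\E\ln Z,\qquad Z=\sum_{c\in\cC}\ \prod_{j\in\supp c}x_j,\qquad x_j=\frac{qe^{-J_j}-1}{q-1}.
\end{align}

Condition on $O=\{j:\tau_j=1\}$. For $c\in\cC$, let $F(c)\in\cZ(M/O)$ be the closure of $\supp c\setminus O$ in $M/O$. For $F\in\cZ(M/O)$, let $A_F$ be the union of the circuits of $M$ inside the flat $F\cup O$. Then
\begin{align}
A_F\in\cZ(M),\qquad A_F\setminus O=F,\qquad\nu(A_F)=\nu(F\cup O),
\end{align}
and $\supp c\subseteq A_{F(c)}$. Grouping the codewords by $F(c)$, we obtain
\begin{align}
Z=\sum_Fq^{\nu(A_F)}e^{-J(A_F)}\,\Gamma_F,\qquad
\Gamma_F=q^{-\nu(A_F)}\sum_{c:F(c)=F}\ \prod_{j\in A_F}e^{J_j}x_j^{\mathbf 1[c_j\neq0]}.
\end{align}

We claim that $\E[\Gamma_F|O]\leq1$. The factor at $j$ is $e^{J_j}$ if $c_j=0$, and $(q-e^{J_j})/(q-1)$ otherwise. For $j\in O$ its conditional mean is $1$ in both cases. For $j\notin O$, put $m=\E[e^J|\tau=0]$. Since $1\leq\E e^J$ and $e^J\leq q$, the assumption on $\tau$ gives $m\in[1,q]$. The conditional mean of the factor is then $1-z+zq\mathbf 1[c_j=0]$, where $z=(m-1)/(q-1)\in[0,1]$. If $D$ contains each element of $F$ independently with probability $z$, expanding the product gives
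\begin{align}
\E[\Gamma_F|O]=\E_D\Big[q^{|D|-\nu(A_F)}\,\#\{c:F(c)=F,\ c_D=0\}\Big].
\end{align}
If the set on the right is nonempty, then $F\setminus D$ spans $F$ in $M/O$. In that case the subcode supported in $(F\cup O)\setminus D$ has dimension $\nu(A_F)-|D|$. This proves the claim.

Let $N_O=\nu(O)+N_{M/O}(b)$, so that $\E N_O=N_M(\lambda)$. By Lemma~\ref{lem:count} for $M/O$, the numbers $\sigma(F)=N_O-\nu(A_F)+b|F|$ satisfy $\sum_Fe^{-\kappa\sigma(F)}\leq1$. Now
\begin{align}
\ln Z\leq\max_F\big[L\nu(A_F)-J(A_F)+\kappa\sigma(F)\big]+\ln\sum_F\Gamma_Fe^{-\kappa\sigma(F)}.
\end{align}
The last term has nonpositive expectation, by the claim and Jensen's inequality. The expression in brackets equals $\kappa N_O+(L-\kappa)[\nu(A_F)-w(A_F)]$, which completes the proof.
\end{proof}

Weights in $[0,1]$ can be compared with erasures by convexity alone. The difficulty is that information densities can be negative. We show that small excursions out of $[0,1]$ are compensated by weight in its interior. Let
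\begin{align}
\varphi(t)=\max\{0,\min\{t,1-t\}\},\qquad d(t)=\operatorname{dist}(t,[0,1]).
\end{align}

\begin{lemma}\label{lem:one}
For every $\delta\in(0,1)$ there are $\beta\geq2$ and $c\in(0,1)$ with the following property. If $w\leq1$ has mean $\lambda\in(0,1)$ and
\begin{align}
\E\varphi(w)\geq\delta\lambda,\qquad \E e^{\beta d(w)}-1\leq c\lambda,
\end{align}
then $\E f_M(w)\leq N_M(\lambda)$ for every matroid $M$.
\end{lemma}
\begin{proof}
Since $\beta_0(1/4,\varepsilon)$ is logarithmic in $1/\varepsilon$, we can choose $0<\varepsilon\leq\delta/200$ such that $\beta=\beta_0(1/4,\varepsilon)$ satisfies $21\beta\varepsilon\leq\delta$. Put $c=\delta e^{-2\beta}/200$.

\emph{Rounding.} If $w\in(-1,1)$, round it at random to one of the two adjacent points of $\{-1,0,\frac12,1\}$, preserving its conditional mean. This does not decrease $\E f_M(w)$, as $f_M$ is convex. The rounded variable, still called $w$, satisfies
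\begin{align}
\PP(w=\tfrac12)\geq2\delta\lambda,\qquad\E[e^{-\beta w};w<0]\leq e^\beta c\lambda\leq\lambda/3 .
\end{align}
Let $s=\PP(w\neq0)$. Then $\lambda\leq s\leq2\lambda+2\E w_-+\PP(w<0)\leq3\lambda$. Let $v$ have the law of $w$ given $w\neq0$. It has mean $\lambda'=\lambda/s$, and
\begin{align}\label{eq:v}
p:=\PP(v=\tfrac12)\geq\delta/2,\qquad\eta:=\E[e^{-\beta v};v<0]\leq\delta e^{-\beta}/200.
\end{align}

\emph{Contraction.} Let $O=\{j:w_j=0\}$. For $A\in\cZ(M)$, the set $A\setminus O$ is cyclic in $M/O$, and $\nu(A)\leq\nu(O)+\nu_{M/O}(A\setminus O)$. Each element added in passing to its closure raises the nullity by one and the weight by at most one. Hence $f_M(w)\leq\nu(O)+f_{M/O}(w)$. Also $N_M(\lambda)=\E[\nu(O)+N_{M/O}(\lambda')]$. It therefore suffices to prove $\E f_M(v)\leq N_M(\lambda')$ for every matroid.

\emph{A scalar comparison.} We have $1-\lambda'=p/2+u$, where $u=\E[1-v;v<0]\in[0,\eta]$. Let $b$ equal $1/4$ with probability
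\begin{align}
\alpha=\frac{p/2+u-\varepsilon}{3/4-\varepsilon}\in[0.6p,\,0.7p],
\end{align}
and $1-\varepsilon$ otherwise. Then $\E b=\lambda'$. We claim that
\begin{align}\label{eq:scalar}
\E g(v)\leq\E g(b)\qquad\text{for all }g(t)=\ln(1+\xi e^{-\beta t}),\ \xi>0.
\end{align}
The difference of the two sides is $\int g''(t)k(t)\,dt$, where
\begin{align}
k(t)=\E(t-b)_+-\E(t-v)_+=\E(b-t)_+-\E(v-t)_+ .
\end{align}
We have $g''>0$, $|(\ln g'')'|\leq\beta$, and $k(t)=0$ for $t\geq1$.

For $t=1-z$ with $0\leq z\leq1/2$,
\begin{align}
k(t)\geq(1-\alpha)(z-\varepsilon)-(1-p)z\geq\frac\delta7(z-z_0),\qquad z_0=\frac{7\varepsilon}\delta .
\end{align}
Here $3z_0\leq1/\beta\leq1/2$, so $g''(1-z)$ varies by a factor of at most $e$ on $[0,3z_0]$. The integral of $|z-z_0|$ over $[z_0,3z_0]$ is four times its integral over $[0,z_0]$. The range $t\geq1/2$ thus contributes a nonnegative amount.

For $t\leq1/2$ we have $k(t)=\alpha(t-\frac14)_+-\E[(t-v)_+;v<0]$. For $a>0$,
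\begin{align}
\int_{-a}^{1/2}e^{\beta|t|}(t+a)\,dt\leq\frac{e^{\beta a}}{\beta^2}+\frac{e^{\beta/2}}2\Big(a+\frac12\Big)\leq e^{\beta/2}e^{\beta a}.
\end{align}
So this range contributes at least $g''(0)\,(\alpha e^{-\beta/2}/32-e^{\beta/2}\eta)$, which is nonnegative by~\eqref{eq:v}. This proves~\eqref{eq:scalar}.

\emph{Replacement.} We finish with Lindeberg's method for a smoothed maximum, as in~\cite{Cha}. Let
\begin{align}
\Phi(y)=\frac1\beta\ln\sum_{A\in\cZ(M)}e^{\beta[\nu(A)-y(A)]}\geq f_M(y).
\end{align}
As a function of one coordinate, $\beta\Phi$ is either affine or a constant plus a function of the form in~\eqref{eq:scalar}. Replacing the coordinates one at a time gives $\E\Phi(v_1,\dots,v_n)\leq\E\Phi(b_1,\dots,b_n)$ for independent copies. By Lemma~\ref{lem:count}, $\Phi(b_1,\dots,b_n)\leq N_M(b_1,\dots,b_n)$. The expectation of the last quantity is $N_M(\lambda')$.
\end{proof}

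Duality removes the restriction $w\leq1$.

\begin{lemma}\label{lem:two}
For every $\delta\in(0,1)$ there are $\beta',c'>0$ such that $\E f_M(w)\leq N_M(\E w)$ for every matroid $M$, whenever $\E\varphi(w)\geq\delta$ and $\E e^{\beta'd(w)}-1\leq c'$.
\end{lemma}
\begin{proof}
Take $\beta,c$ from Lemma~\ref{lem:one} for $\delta/2$, and put $\beta'=2\beta$ and $c'=c\delta/2$. Then $\E d(w)\leq\delta/2$. Hence $\lambda=\E w\in[\delta/2,1-\delta/2]$ and $s=\E d(w)/\E\varphi(w)\leq1/2$. Let $w^0$ be the point of $[0,1]$ nearest to $w$, and define
\begin{align}
w'=w^0-2w_-+s\varphi(w),\qquad w''=w^0+2(w-1)_+-s\varphi(w).
\end{align}
Both have mean $\lambda$, their average is $w$, and $w'\leq1$, $w''\geq0$. Moreover, $\varphi(w')$ and $\varphi(w'')$ are at least $\varphi(w)/2$, while $d(w')$ and $d(w'')$ are at most $2d(w)$. Lemma~\ref{lem:one} therefore applies to $w'$ with $M$, and to $1-w''$ with $M^*$. The cyclic flats of $M^*$ are the complements of those of $M$, and the formula for $\nu^*$ gives
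\begin{align}
f_{M^*}(1-y)&=f_M(y)+y([n])-\nu([n]),\\
N_{M^*}(1-\lambda)&=N_M(\lambda)+\lambda n-\nu([n]).
\end{align}
Thus both $\E f_M(w')$ and $\E f_M(w'')$ are at most $N_M(\lambda)$. The claim follows from convexity of $f_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\iota=J/L\leq1$. Condition~\eqref{eq:gap} says that $\E\,\iota(1-\iota)\geq\delta$, so $\E\varphi(\iota)\geq\delta$. It also implies $\lambda(1-\lambda)\geq\delta$, so $\lambda\in[\delta,1-\delta]$. Apply Lemma~\ref{lem:reduce} with $\tau=0$ and $\kappa=\beta_0(\delta,\delta)$, assuming $L\geq2\kappa$. The variable in~\eqref{eq:w} satisfies
\begin{align}
|w-\iota|=\frac{\kappa|\iota-\lambda|}{L-\kappa}\leq\frac{2\kappa+J_-}L,\qquad d(w)\leq\frac{2\kappa+2J_-}L .
\end{align}
Take $\beta',c'$ from Lemma~\ref{lem:two} for $\delta/2$. For $L>2\beta'$, the tail bound~\eqref{eq:tail} gives
\begin{align}
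\E\varphi(w)\geq\delta-\frac{2\kappa+1}L,\qquad\E e^{\beta'd(w)}\leq\frac{e^{2\beta'\kappa/L}}{1-2\beta'/L}.
\end{align}
So Lemma~\ref{lem:two} applies once $L$ exceeds a number that depends only on $\delta$. We conclude that $H(\cC|\overline W)\leq LN_M(\lambda)=H(\cC|\EC_\lambda)$.
\end{proof}

The inequality between the dispersions cannot be reversed, over any field.

\begin{proposition}\label{prop:nec}
If $\lambda=\lambda(W)\in(0,1)$ and $\overline W\lin\EC_\lambda$, then $V(W)\leq V(\EC_\lambda)$.
\end{proposition}
\begin{proof}
Let $k=\lceil\lambda n\rceil$. For a uniformly random parity-check matrix with $n-k$ rows and a fixed set $E$, we have $\E q^{\nu(E)}\leq1+q^{|E|-n+k}$. Hence $\E\nu(E)\leq(|E|-n+k)_++1$. By the central limit theorem, there are codes of dimension at least $k$ with
\begin{align}
H(\cC|\EC_\lambda)\leq\sqrt{nV(\EC_\lambda)/2\pi}+o(\sqrt n).
\end{align}
Send such a code through $\overline W$. Let $\Lambda$ be the likelihood ratio of the output under the code against the output under uniform inputs. The negative logarithm of the posterior probability of the transmitted word is $\ln|\cC|-\sum_jJ_j+\ln\Lambda$, which is nonnegative. The $J_j$ are independent copies of $J$, and $\E(\ln\Lambda)_-\leq1$. Therefore
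\begin{align}
H(\cC|\overline W)\geq\E\Big(\lambda nL-\sum_jJ_j\Big)_+-1=\sqrt{nV(W)/2\pi}+o(\sqrt n).
\end{align}
Comparing the two bounds as $n\to\infty$ proves the claim.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} is not a consequence of the more capable order. Let $W$ have finitely many outputs and positive transition probabilities. An input with masses $1-t$ and $t$ on two symbols gives mutual information $O(t)$ on $\overline W$, and at least $\lambda t\ln(1/t)$ on $\EC_\lambda$. Thus $\overline W$ is not more capable than any erasure channel with $\lambda>0$.
\end{remark}

\section{Extendability to the $q$-ary symmetric channel}\label{sec:qsc}

For $\theta\in(0,1)$, the $q$-ary symmetric channel $W_\theta$ delivers its input with probability $\theta$ and otherwise outputs a uniform symbol. It is equivalent to $\overline W_\theta$. For large $q$ it does not satisfy~\eqref{eq:gap}, and its behavior depends on its capacity $C(\theta)=L\lambda(W_\theta)$.

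\begin{theorem}\label{th:qsc}
For every $\gamma\in(0,1]$ there is $q_1(\gamma)$ such that, for all prime powers $q\geq q_1(\gamma)$,
\begin{align}
\lambda(W_\theta)\leq q^{-\gamma}\quad\Longrightarrow\quad W_\theta\lin\EC_{\lambda(W_\theta)}.
\end{align}
\end{theorem}

The noisiest of these channels are handled by a comparison that holds for all input distributions.

\begin{lemma}\label{lem:noisy}
Let $q\geq16$ and $0<\theta<\theta_1=1/(2\sqrt q)$. Then $W_\theta$ is more capable than $W_{\theta_1}^{(t)}$, where $1-t=C(\theta)/C(\theta_1)$.
\end{lemma}
\begin{proof}
Let $\psi(z)=(1+z)\ln(1+z)-z$. For an input distribution $P$, put $z_x=qP(x)-1$. The mutual information on $W_\theta$ is $C(\theta)-q^{-1}\sum_x\psi(\theta z_x)$. We must therefore show that $\sum_xg(z_x)\geq0$, where
\begin{align}
g(z)=\frac{\psi(\theta_1z)}{C(\theta_1)}-\frac{\psi(\theta z)}{C(\theta)} .
\end{align}
The function $(1+\theta z)g''(z)$ is strictly decreasing. So there is $z^*\in[-1,q-1]$ such that $g$ is strictly convex on $[-1,z^*]$ and strictly concave on $[z^*,q-1]$. At a minimizing $P$, at most one $z_x$ exceeds $z^*$ and all others are equal. Thus $P$ is a mixture of a point mass, with some weight $s\in[0,1]$, and the uniform distribution. The claim becomes
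\begin{align}
C(s\theta)/C(\theta)\leq C(s\theta_1)/C(\theta_1),
\end{align}
which holds if $u\mapsto\ln C(e^u)$ is concave for $e^u\leq\theta_1$.

We have $C(0)=C'(0)=0$ and $C''(\theta)=(q-1)/[(1+(q-1)\theta)(1-\theta)]$. At $\theta=e^u$,
\begin{align}
\frac{d^2}{du^2}\ln C''(e^u)=\frac{\theta}{(1-\theta)^2}-\frac{(q-1)\theta}{(1+(q-1)\theta)^2}.
\end{align}
This is nonpositive for $\theta\leq\theta_1$ and $q\geq16$. Indefinite integrals of log-concave functions are log-concave. Apply this to $C'(e^u)=\int_{-\infty}^uC''(e^v)e^v\,dv$, and then in the same way to $C(e^u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qsc}]
First let $\theta_1\leq\theta\leq q^{-\gamma/2}$ and $\lambda=\lambda(W_\theta)$. All implied constants below depend only on $\gamma$. The information density takes the values $J_1=\ln(1+(q-1)\theta)$ and $J_0=\ln(1-\theta)$. Let $\tau=1$ when the channel outputs a fresh uniform symbol. Input and output are then independent, so $\E[e^J|\tau=1]=1$, and $\PP(\tau=0)=\theta$.

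Since $J_1\leq q\theta$ and $J_0=O(\theta)$, we have $C(\theta)=\theta(J_1+O(1))$. For large $q$, therefore,
\begin{align}\label{eq:b}
b=\frac\lambda\theta=\frac{\ln(q\theta)}L+O\Big(\frac1L\Big)\in\Big[\frac13,1-\frac\gamma4\Big].
\end{align}
Apply Lemma~\ref{lem:reduce} with $\kappa=\beta_0(1/3,\gamma/4)$. If $J=J_1$, which has probability at least $\theta$, then $w=\ln(q\theta)/L+O(1/L)$ also lies in $[1/3,1-\gamma/4]$. Otherwise $\tau=1$ and $w=J_0/(L-\kappa)=O(\theta/L)$. Thus $w\leq1$ and $\E\varphi(w)\geq\gamma\lambda/4$. With $\beta$ from Lemma~\ref{lem:one} for $\delta=\gamma/4$, we also have $\E e^{\beta d(w)}-1=O(\lambda/L)$. That lemma applies for large $q$ and gives $W_\theta\lin\EC_\lambda$.

For $\theta<\theta_1$, combine the case $\theta=\theta_1$ with Lemma~\ref{lem:noisy} and Observation~\ref{ob:basic}. Finally, if $\theta>q^{-\gamma/2}$, then~\eqref{eq:b} and monotonicity of $C$ give $\lambda(W_\theta)\geq q^{-\gamma/2}/3$. This exceeds $q^{-\gamma}$ for large $q$, so there is nothing to prove.
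\end{proof}

Some restriction on the capacity is necessary.

\begin{example}
Fix $\theta\in(0,1)$. For large $q$, the relation $W_\theta\lin\EC_{\lambda(W_\theta)}$ fails on the repetition code $\cC$ of length two. Indeed, $H(\cC|W_\theta)=L-2C(\theta)+C(\theta^2)$, and $C(\theta)=\theta L-h(\theta)+o(1)$ with $h$ the binary entropy. Hence
\begin{align}
H(\cC|W_\theta)-H(\cC|\EC_{\lambda(W_\theta)})&=C(\theta^2)-C(\theta)^2/L\nonumber\\
&\longrightarrow(1-\theta)\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]>0.
\end{align}
On the other hand, $V(\EC_{\lambda(W_\theta)})-V(W_\theta)=L[(1-\theta)\ln(1-\theta)-\theta\ln\theta]+O(1)$, which is positive for $\theta=1/4$ and large $q$. So the margin in~\eqref{eq:gap} cannot simply be omitted.
\end{example}

\section{Applications}

We now turn the inequalities into coding theorems. The field stays fixed as the length $n$ grows.

\subsection{Capacity-achieving codes}

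A family of linear codes $\cC_n$ with rates tending to $R\in(0,1)$ \emph{achieves erasure capacity} if its error probability on $\EC_{\lambda'}$ vanishes for every $\lambda'>R$. Here the error probability is either the block error or the average symbol error under optimal decoding.

\begin{proposition}\label{prop:op}
Suppose that $\cC_n$ achieves erasure capacity at rate $R$, and that $\overline W\lin\EC_\lambda$ with $R<\lambda=\lambda(W)<1$. Then the same kind of error probability vanishes on $\overline W$. In the case of block error, $H(\cC_n|\overline W)\to0$.
\end{proposition}
\begin{proof}
For block error, fix $\lambda'\in(R,\lambda)$, and let $P$ be the probability that $\nu(E)>0$ on $\EC_{\lambda'}$. Then $P\to0$. Write $N=N_M$. The increments of $\nu$ lie in $\{0,1\}$, so the Efron--Stein inequality gives $\Var\nu(E)\leq-N'/4$. On $[\lambda',\lambda]$, the Cauchy--Schwarz inequality gives $\Var\nu(E)\geq N^2(1-P)/P$. Integrating the resulting bound on $(1/N)'$ yields
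\begin{align}
H(\cC_n|\overline W)\leq LN(\lambda)\leq\frac{LP}{4(\lambda-\lambda')(1-P)}\longrightarrow0.
\end{align}
The optimal block error probability is at most the equivocation.

For symbol error, note that $\nu(E)$ is at most the number of unrecoverable symbols. Choose $t>0$ with $(1-t)\lambda>R$. By Observation~\ref{ob:basic}, $H(\cC_n|\overline W^{(t)})=o(n)$. This equivocation is convex in $t$, with derivative $\sum_jI(X_j:Y_j|Y_{[n]\setminus j})$ at zero, so that sum is $o(n)$. Any two rows of $\overline W$ have the same total variation distance $\Delta>0$. By Pinsker's inequality, an input distribution $P_X$ gives mutual information at least $\frac{\Delta^2}2(1-\max_xP_X(x))$. Applying this to the law of $X_j$ given $Y_{[n]\setminus j}$ completes the proof.
\end{proof}

In \emph{orthogonal signaling}, the input $x\in\F_q$ produces the output $a\,e_x+G\in\mathbb R^q$, where $e_x$ is a basis vector, $a>0$, and $G$ is standard Gaussian. This channel also needs no relabeling.

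\begin{corollary}\label{cor:cap}
Let $\F_q$-linear codes achieve erasure capacity at rate $R\in(0,1)$. Then the same kind of error probability vanishes
\begin{enumerate}
\item on every $W_\theta$ with $\lambda(W_\theta)>R$, if $R<q^{-\gamma}$ and $q\geq q_1(\gamma)$;
\item on every orthogonal signaling channel with $\lambda>R$, if $q$ exceeds a constant that depends only on $R$.
\end{enumerate}
\end{corollary}
\begin{proof}
By degradation we may assume $\lambda\leq q^{-\gamma}$ in the first case and $\lambda\leq(1+R)/2$ in the second. The first claim then follows from Theorem~\ref{th:qsc} and Proposition~\ref{prop:op}.

For the second, the gradient of $J$ with respect to $G$ has squared norm at most $2a^2$, so $V\leq2a^2$ by the Gaussian Poincar\'e inequality. Bounding entropy by R\'enyi entropy of order $1/2$ gives $(1-\lambda)L\leq\ln(1+(q-1)e^{-a^2/4})$. For large $q$ this forces $a^2\leq4L$, and so $V\leq8L$. Since $\lambda(1-\lambda)\geq R(1-R)/2$, Theorem~\ref{th:main} applies with $\delta=R(1-R)/4$.
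\end{proof}

Linear codes over $\F_q$ with doubly transitive permutation groups, growing lengths and rates tending to $R\in(0,1)$ achieve erasure capacity under symbol error~\cite{KKMPSU}. In the two settings of Corollary~\ref{cor:cap}, all such codes therefore achieve capacity under symbol error.

\subsection{Universal codes for BISO channels}

Let $\cC$ be a binary linear code of length $n$ and let $q=2^m$. Write $m$ codewords as the rows of a matrix and read each column as an element of $\F_q$, using a fixed basis. Multiply column $j$ by $a_j\in\F_q\setminus\{0\}$ and expand it into bits again. This gives a binary linear code $\cC^{[m,a]}$ of length $mn$ with the same rate as $\cC$. For $m=1$ it is $\cC$ itself, where a loss in rate is unavoidable in general~\cite{Sharp}. A constant $m$ removes that loss.

\begin{corollary}
For every $R\in(0,1)$ there is $m=m(R)$ with the following property. If binary linear codes $\cC_n$ achieve erasure capacity at rate $R$ under block error, then there are multipliers $a^{(n)}$ such that the codes $\cC_n^{[m,a^{(n)}]}$ have vanishing block error on every BISO channel with capacity greater than $R$ bits.
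\end{corollary}
\begin{proof}
The interleaved code is the $\F_q$-span of $\cC_n$. It has the same matroid as $\cC_n$, and so it achieves erasure capacity. Let $W$ consist of $m$ uses of a BSC with capacity $\lambda\in(R,(1+R)/2]$ bits. Then $\lambda(W)=\lambda$, and the noise is additive, so the translations in $\overline W$ can be dropped. By~\eqref{eq:tail}, a binary channel has dispersion at most $\ln^22+2<3$. Thus $V(W)\leq3m$, whereas $V(\EC_\lambda)\geq\frac12R(1-R)m^2\ln^22$.

For $m$ large in terms of $R$, Theorem~\ref{th:main} applies with $\delta=R(1-R)/4$. By Proposition~\ref{prop:op}, the equivocation of $\cC_n^{[m,a]}$ on this BSC, averaged over $a$, tends to zero. A diagonal argument gives the same conclusion along some sequence of capacities $\lambda_n\downarrow R$. Choose $a^{(n)}$ with equivocation at most the average.

A BISO channel is more capable than every BSC of no larger capacity~\cite[Theorem 2]{GNSW}. By Observation~\ref{ob:basic}, the equivocation of the chosen codes tends to zero on every BISO channel with capacity above $R$, and so does their block error probability.
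\end{proof}

\end{document}
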